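# Total variation limits of max-convolution processes with random shape indicator kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Krupskii and Huser (2023) computed the bivariate stable tail-dependence function of max-convolution processes with random shape indicator kernels. We strengthen their result to total variation convergence of the whole process of normalized maxima, with optimal rates. At any $p$ sites, a first moment suffices. In the standardized model the distance after $n$ replicates is at most $3p^2/n$, and this order cannot be improved. On infinite sets of sites we give a necessary and sufficient condition for processes that are bounded away from zero and infinity. We then study random discs whose radius is driven by a Gaussian process with powered-exponential correlation. Convergence on a square of side $L$ holds if and only if $L^2=o(n)$ when the power is below two, and if and only if $L^4=o(n)$ when it equals two. The first threshold persists under arbitrarily long memory. If the radius is uniform on an interval starting at zero, convergence fails on every square.

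## 1 Introduction

Spatial risk assessment often replaces the pointwise maximum of $n$ replicates of a process by its max-stable limit. The approximation is then applied to events involving many sites, or a whole region, although $n$ may only be the length of a season. It is therefore useful to know for which regions and block sizes it is accurate for all events at once.

We study this question for the max-convolution processes of Krupskii and Huser (2023),
$$Z(s)=h(|\mathcal A(s)|)\sup_{s^*\in\mathcal A(s)}W(\mathrm ds^*),\qquad s\in\mathbb R^q,\tag{1}$$
where $\mathcal A(s)$ is a random set and $W$ is independently scattered Fréchet noise. Their main result, Proposition 1, gives the stable tail-dependence function of $(Z(s_1),Z(s_2))^\top$. It assumes that the volumes are bounded, that $h$ is continuous, and that the volumes of the three pieces of $\mathcal A(s_1)\cup\mathcal A(s_2)$ have a joint density. In terms of maxima, it is a weak limit theorem at two sites, without a rate.

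Stronger limit theorems are known for other models. Total variation convergence of maxima was studied by de Haan and Peng (1997) in two dimensions and by Falk et al. (2020) in any fixed dimension. The latter require a differentiable stable tail-dependence function, which already fails for (1) with deterministic overlapping sets. Dirrler et al. (2016) proved weak functional convergence for conditionally max-stable processes with a random storm intensity. Their storms are continuous and have independent shapes, whereas the storms in (1) are discontinuous and share their randomness. Wadsworth (2015) showed that the occurrence times of maxima at $p$ independent sites behave as in the limit only if $p^2=o(n)$. That result concerns the occurrence times and not the law of the maxima.

In this paper we obtain three results for (1).

1. We replace the three assumptions above by a first moment condition and prove total variation convergence at any finite set of sites, with the optimal bound in $p$ and $n$. We also characterize convergence on infinite sets (Proposition 1 and Corollary 1).
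2. For shapes of bounded size, we bound the distance in terms of the volume of the region, however many sites it contains (Proposition 2).
3. For the random balls proposed by Krupskii and Huser, we find the exact order of the distance on growing cubes (Proposition 3). It depends on the smoothness of the radius process, and not on the rate at which its correlation decays.

Section 2.1 sets up the model, and Section 2.2 proves the general results. Section 2.3 treats random balls, and Section 2.4 covers max-mixtures. We close with some open questions. Two technical lemmas are proved in the Appendix.

## 2 Max-convolution processes

### 2.1 The model and its limit

Let $\xi$ be a random element, called the *environment*, that determines sets $\mathcal A(s)$ of finite volume. The indicator $\mathbf 1\{x\in\mathcal A(s)\}$ is jointly measurable in $(x,\xi)$, and $h\ge0$ is measurable. Let $\Pi=\{(U_j,X_j)\}$ be a Poisson process on $(0,\infty)\times\mathbb R^q$ with intensity $u^{-2}\mathrm du\,\mathrm dx$, independent of $\xi$. The supremum of $W$ over a set $A$ is $\sup\{U_j:X_j\in A\}$, with $\sup\emptyset=0$. Its cdf is $\exp(-|A|/z)$.

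Our only standing assumption is
$$0<m(s):=\mathrm E\{|\mathcal A(s)|\,h(|\mathcal A(s)|)\}<\infty .\tag{2}$$
Define
$$f_\xi(s,x)=\frac{h(|\mathcal A(s)|)}{m(s)}\mathbf 1\{x\in\mathcal A(s)\},\qquad H(s)=\int f_\xi(s,x)\,\mathrm dx,$$
so that $\mathrm EH(s)=1$. For i.i.d. copies $Z_1,\dots,Z_n$ of $Z$, put
$$M_n(s)=\frac{\max_{k\le n}Z_k(s)}{n\,m(s)}.$$
Finiteness in (2) is necessary for a limit on the scale $n$. Indeed, $\Pr\{\max_kZ_k(s)\le nt\}$ is the $n$th power of $\mathrm E\exp\{-|\mathcal A(s)|h(|\mathcal A(s)|)/(nt)\}$, and it tends to zero if $m(s)=\infty$.

Dividing the magnitudes by $n$ and superposing the $n$ Poisson processes gives the representation
$$M_n(s)=\sup_jU_jf_{\xi_{I_j}}(s,X_j).\tag{3}$$
Here $\xi_1,\dots,\xi_n$ are i.i.d. copies of $\xi$, the *labels* $I_j$ are i.i.d. uniform on $\{1,\dots,n\}$, and both families are independent of each other and of $\Pi$. The limit process gives each point its own independent environment $\xi_j'$:
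$$\eta(s)=\sup_jU_jf_{\xi_j'}(s,X_j).\tag{4}$$
It is max-stable with standard Fréchet margins (de Haan, 1984).

Let $d_n(S)$ be the total variation distance between the laws of $M_n$ and $\eta$ on the product $\sigma$-field of $\mathbb R^S$. It increases with $S$ and equals the supremum of $d_n$ over the finite subsets of $S$. We write $B(s,r)$ for an open ball. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $S$.

We use two standard facts. The first is the Mecke equation (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\mathcal P$ with $\sigma$-finite intensity $\mu$ and measurable $F\ge0$,
$$\mathrm E\sum_{\text{distinct }e_1,\dots,e_k\in\mathcal P}F(e_1,\dots,e_k,\mathcal P)=\int\mathrm EF(e_1,\dots,e_k,\mathcal P\cup\{e_1,\dots,e_k\})\,\mathrm d\mu^k .$$

The second is the birthday bound. Let $K$ be binomial with parameters $k\ge2$ and a fixed $\pi_0>0$, and draw $K$ independent uniform labels. Then
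$$\Pr(\text{two labels coincide})\ge1-\mathrm Ee^{-K(K-1)/(2n)}\ge c\min(1,k^2/n),\tag{5}$$
and this probability tends to one if $k^2/n\to\infty$. Both statements follow because $\Pr\{K\ge\max(2,k\pi_0/2)\}$ is bounded away from zero and tends to one with $k$.

### 2.2 Tail properties in total variation

For a countable set $S$ and $z:S\to(0,\infty)$, define
$$V_\xi(z)=\int\sup_{s\in S}\frac{f_\xi(s,x)}{z(s)}\,\mathrm dx,\qquad V(z)=\mathrm EV_\xi(z),\qquad\theta(S)=V(1).$$
Then $\Pr(\eta\le z\text{ on }S)=e^{-V(z)}$, and $\theta(S)$ is the extremal coefficient of $S$.

**Proposition 1.** Assume (2), and let $S$ be finite or countably infinite.

(i) If $\theta(S)<\infty$ and $\inf_S\eta>0$ almost surely, then $d_n(S)\to0$.

(ii) With $\xi$ independent of $\eta$, for every $n$,
$$d_n(S)\le\frac3{2n}\mathrm E\{V_\xi(\eta)^2\}.$$

(iii) Suppose that $0<\inf_SZ/m\le\sup_SZ/m<\infty$ almost surely. Then the conditions in (i) are also necessary. If either fails, $d_n(S)=1$ for every $n$.

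**Proof:** We use the extremal functions of Dombry and Eyi-Minko (2013). The points $e=(u,x,\xi)$ in (4) form a Poisson process with intensity $\mu=u^{-2}\mathrm du\,\mathrm dx\,\Pr(\mathrm d\xi)$. Write $\phi_e(s)=uf_\xi(s,x)$. Since $\mu\{\phi_e(s)>t\}=1/t$, almost surely $\eta(s)$ is positive, finite and attained at every $s\in S$.

Call a point *extremal* if it attains $\eta$ at some site. Let $N$ be the number of extremal points, and let $T$ be the sum of $V_{\xi_j'}(\eta)$ over them.

Let $\mathcal E_k$ be the set of tuples $(e_1,\dots,e_k)$ for which $z=\max_i\phi_{e_i}$ is positive on $S$ and each $\phi_{e_i}$ equals $z$ somewhere. Such a tuple is the set of extremal points exactly when no other point satisfies $\phi_e(s)\ge z(s)$ at any site. For fixed $\xi$, the pairs $(u,x)$ that do satisfy this inequality somewhere have mass $V_\xi(z)$. By the Mecke equation, on $\{N=k\}$ the extremal points in random order therefore have distribution
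$$\frac1{k!}\mathbf 1_{\mathcal E_k}\,e^{-V(z)}\,\mathrm d\mu^k.\tag{6}$$

Apply the same argument to (3), conditionally on $\xi_1,\dots,\xi_n$, and keep only tuples with distinct labels. There are $(n)_k=n(n-1)\cdots(n-k+1)$ choices of labels, each with weight $n^{-k}$. The void probability is $\exp\{-n^{-1}\sum_{l\le n}V_{\xi_l}(z)\}$. The $n-k$ unused environments are independent of $z$. Hence, for measurable $B\subset\mathbb R^S$,
$$\Pr(M_n\in B)\ge\sum_{k\le n}\frac{(n)_k}{n^kk!}\int_{\mathcal E_k}\mathbf 1_B(z)\exp\Big\{-\frac1n\sum_{i\le k}V_{\xi_i}(z)\Big\}\big\{\mathrm Ee^{-V_\xi(z)/n}\big\}^{n-k}\mathrm d\mu^k .$$
By Jensen's inequality, the last factor is at least $e^{-V(z)}$. Comparison with (6) gives
$$\Pr(M_n\in B)\ge\mathrm E\{\mathbf 1_B(\eta)\Lambda_n\},\qquad\Lambda_n=\frac{(n)_N}{n^N}e^{-T/n}\,\mathbf 1\{N\le n\}.$$
As $0\le\Lambda_n\le1$, it follows that
$$d_n(S)\le\mathrm E(1-\Lambda_n)\le\mathrm E\min\Big\{1,\frac{N(N-1)/2+T}n\Big\}.\tag{7}$$

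(i) We have $\mu\{\sup_S\phi_e>t\}=\theta(S)/t<\infty$. Every extremal point satisfies $\sup_S\phi_e\ge\inf_S\eta>0$, so $N<\infty$ almost surely. Also $V_{\xi_j'}(\eta)\le V_{\xi_j'}(1)/\inf_S\eta<\infty$ for all $j$, so $T<\infty$. Dominated convergence in (7) proves the claim.

(ii) A point added to the process can be extremal only if $\phi_e\ge\eta$ somewhere, and adding it can only decrease $V_\xi(\eta)$. The Mecke equation thus gives
$$\mathrm ET\le\mathrm E\{V_\xi(\eta)^2\},\qquad\mathrm E\{N(N-1)\}\le\mathrm E\{V(\eta)^2\}\le\mathrm E\{V_\xi(\eta)^2\}.$$
Substitute these bounds in (7).

(iii) If $\theta(S)=\infty$, then $\Pr(\sup_S\eta\le t)=0$ for every $t$, while $M_n$ is almost surely bounded. Hence $d_n(S)=1$. This step uses only that $Z/m$ is bounded above.

Next let $\pi=\Pr(\inf_S\eta=0)$. The process $\eta$ has the law of half the maximum of two independent copies of itself, so $\pi\le\pi^2$. If $\pi>0$, then $\pi=1$. Since $\inf_SM_n>0$ almost surely, again $d_n(S)=1$. $\Box$

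**Corollary 1.** Assume (2), and let $S=\{s_1,\dots,s_p\}$. Then $d_n(S)\to0$, and $(Z(s_1),\dots,Z(s_p))^\top$ has stable tail-dependence function
$$\ell(w_1,\dots,w_p)=\mathrm E\int\max_{i\le p}w_if_\xi(s_i,x)\,\mathrm dx.\tag{8}$$
Moreover,
$$d_n(S)\le\frac3n\,\mathrm E\Big\{\sum_{i\le p}H(s_i)\Big\}^2,\tag{9}$$
and $d_n(S)=O(1/n)$ if and only if $\mathrm EH(s_i)^2<\infty$ for all $i$. In the standardized model, where $h(z)=1/z$ and $|\mathcal A(s)|>0$, we have $d_n(S)\le3p^2/n$.

**Proof:** We have $\theta(S)\le p$ and $\min_S\eta>0$, so Proposition 1(i) applies. By dominated convergence,
$$n\big[1-\Pr\{Z(s_i)\le nm(s_i)/w_i,\ i\le p\}\big]=n\,\mathrm E\{1-e^{-V_\xi(1/w)/n}\}\to V(1/w).$$
At a single site this gives $\Pr\{Z(s_i)>nm(s_i)/w_i\}\sim w_i/n$. Copulas are Lipschitz, so (8) follows.

Next, $V_\xi(\eta)\le\sum_iH(s_i)/\eta(s_i)$. Each $1/\eta(s_i)$ is standard exponential, so $\mathrm E[1/\{\eta(s_i)\eta(s_l)\}]\le2$. Proposition 1(ii) now gives (9). In the standardized model $H\equiv1$.

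Finally, suppose that $H=H(s_i)$ has infinite second moment. Write $\mathrm Ee^{-H/n}=1-1/n+r_n/n^2$, where $0\le r_n\le n$. By Fatou's lemma, $r_n\to\infty$. Using $\log(1-x)\ge-x-x^2$ on $[0,1/2]$, we obtain, for $n\ge2$,
$$d_n(S)\ge(\mathrm Ee^{-H/n})^n-e^{-1}\ge\frac{r_n-1}{en}.$$
Thus $nd_n(S)\to\infty$. $\Box$

For $p=2$, splitting the integral in (8) over the three pieces of $\mathcal A(s_1)\cup\mathcal A(s_2)$ recovers Proposition 1 of Krupskii and Huser (2023).

The order $p^2/n$ is optimal in the standardized model. To see this, let $p=2k\ge4$ and let $A$ be uniform on $(1,2)$. Take disjoint deterministic sets $D_1,\dots,D_k$ of volume two and nested sets $\mathcal A(s_{2i-1})\subset\mathcal A(s_{2i})\subset D_i$. Let the first be deterministic with volume one, and let the second have volume $A$.

The ratios $\eta(s_{2i-1})/\eta(s_{2i})$ are independent and have no atoms, so they are almost surely distinct. With a fixed positive probability, independently over $i$, the largest point of $\Pi$ in $D_i$ lies in $\mathcal A(s_{2i-1})$ and exceeds twice the next largest. In that case $M_n(s_{2i-1})/M_n(s_{2i})$ equals the copy of $A$ attached to the label of this point. Equal labels then produce equal ratios, and (5) gives $d_n(S)\ge c\min(1,p^2/n)$.

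We now look for bounds that do not depend on the number of sites. Consider the following condition on the shapes.

**(B)** There are constants $0<r_L\le r_U$, $a>0$ and $\kappa\ge1$ such that, for all $s$,
$$B(s,r_L)\subset\mathcal A(s)\subset B(s,r_U),\qquad a\le h(|\mathcal A(s)|)/m(s)\le\kappa a .$$

Partition $\mathbb R^q$ into a grid of cubes of diameter $r_L/2$, and let $v(S)$ be the number of cubes that meet $S$.

A second condition asks that the environment has finite range once a latent variable is known, and that this variable is not fully revealed locally. For random elements $\zeta$ and $y$, let $\chi^2(\zeta,y)$ be the chi-square divergence of their joint law from the product of their laws. For finite $S$, write $y_\xi(x)=(f_\xi(s,x))_{s\in S}$.

**(C)** There are a function $\zeta$ of $\xi$ and finite constants $D,b$ such that, for every finite $S$:

- given $\zeta$, the vectors $y_\xi(x_1),\dots,y_\xi(x_k)$ are independent whenever the $x_i$ are more than $D$ apart;
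- $\chi^2\{\zeta,y_\xi(x)\}\le b$ for every $x$.

Condition (C) places no restriction on the spatial dependence of $\zeta$.

**Proposition 2.** Under (B), every $S\subset\mathbb R^q$ satisfies $d_n(S)\le Cv(S)^2/n$. Under (B) and (C), $d_n(S)\le Cv(S)/n$.

**Proof:** We may assume that $S$ is finite. For a grid cube $Q$, let $Q^+$ be its $r_U$-neighborhood and let $W_Q=\max\{U_j:X_j\in Q\}$. By (B), both $M_n$ and $\eta$ are at least $aW_Q$ on $Q$. A point can therefore contribute on $Q$ only if $X_j\in Q^+$ and $U_j\ge W_Q/\kappa$.

Let $N_Q$ count these points. Given $W_Q$, the variable $N_Q-1$ is Poisson with mean at most $\kappa|Q^+|/W_Q$. Since $|Q|/W_Q$ is standard exponential, $\mathrm EN_Q^2\le C$.

Let $J$ be the set of all such points for the cubes that meet $S$. It depends only on $\Pi$. Let $N'$ be the number of pairs in $J$ whose centers are within distance $D$. Such pairs come from cubes within distance $D+2r_U$ of each other. By the Cauchy–Schwarz inequality,
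$$\mathrm E|J|\le Cv(S),\qquad\mathrm E|J|^2\le Cv(S)^2,\qquad\mathrm EN'\le Cv(S).\tag{10}$$

Condition on $\Pi$. On $S$, the processes $M_n$ and $\eta$ are the same function of
$$\mathbf y=(y_{\xi_{I_j}}(X_j))_{j\in J}\qquad\text{and}\qquad\mathbf y'=(y_{\xi_j'}(X_j))_{j\in J},$$
respectively. Given distinct labels on $J$, these two vectors have the same law. Their distance is thus at most $|J|^2/(2n)$, which proves the first bound.

Now assume (C), and let $\zeta_l$ be the latent variable of $\xi_l$. Given the labels and $\zeta_1,\dots,\zeta_n$, draw independent vectors $\tilde y_j$, $j\in J$, where $\tilde y_j$ has the conditional law of $y_\xi(X_j)$ given $\zeta=\zeta_{I_j}$. By (C), $\tilde{\mathbf y}$ and $\mathbf y$ have the same conditional law unless two points within distance $D$ share a label. Their distance is therefore at most $N'/n$.

Lemma 1 in the Appendix shows that the distance between $\tilde{\mathbf y}$ and $\mathbf y'$ is at most $b|J|/n$. Averaging over $\Pi$ and using (10) completes the proof. $\Box$

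### 2.3 Special case of random balls

Let $q\ge2$, $h(z)=1/z$ and $\mathcal A(s)=B(s,R(s))$, with
$$R(s)=r_L+(r_U-r_L)\Phi\{G(s)\},\qquad0\le r_L<r_U.$$
Here $\Phi$ is the standard normal cdf, and $G$ is a stationary Gaussian process with standard normal margins, continuous paths and correlation function $\rho$. For $q=2$ this is the model of Section 2.3 in Krupskii and Huser (2023).

Let $\omega$ be the volume of the unit ball. If $r_L>0$, then (B) holds with $a=1/(\omega r_U^q)$ and $\kappa=(r_U/r_L)^q$.

The next condition says that $G$ has finite smoothness. A hat denotes the Fourier transform.

**(R)** We have $\rho=\rho_1+\rho_2$ for continuous covariance functions $\rho_1,\rho_2$ with the following properties. The function $\rho_2$ is infinitely differentiable, possibly zero. The function $\rho_1$ coincides with a Schwartz function outside some ball, and $\hat\rho_1(\lambda)\ge c_0(1+\|\lambda\|^2)^{-d}$ for some $c_0>0$ and some integer $d\ge1$.

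All Matérn correlations satisfy (R) with $\rho_2=0$. The Appendix shows that (R) also holds for
$$\exp\{-(\|s\|/\theta_R)^\alpha\}\quad\text{and}\quad\{1+(\|s\|/\theta_R)^\alpha\}^{-\beta/\alpha},\qquad0<\alpha<2,\ \beta>0.$$
The second family decays like $\|s\|^{-\beta}$, with $\beta$ as small as we like.

In contrast, the correlation $\exp(-\|s\|^2/\theta_R^2)$ gives real-analytic paths. This is seen from the series
$$G(s)=e^{-\|s\|^2/\theta_R^2}\sum_{k\in\mathbb N_0^q}\varepsilon_k\frac{(\sqrt2s/\theta_R)^k}{\sqrt{k!}},$$
where the $\varepsilon_k$ are independent standard normal variables.

**Proposition 3.** Let $S_L=[0,L]^q$ with $L\ge20r_U$, and let $n\ge1$. The constants below do not depend on $L$ or $n$.

(i) If $r_L>0$ and (R) holds, then
$$1-\exp(-cL^q/n)\le d_n(S_L)\le CL^q/n.$$
In addition, $d_n(S)\le Cp/n$ for every set $S$ of $p$ sites.

(ii) If $r_L>0$, $G$ has real-analytic paths and $\rho\not\equiv1$, then
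$$c\min(1,L^{2q}/n)\le d_n(S_L)\le CL^{2q}/n,$$
and $d_n(S_L)\to1$ if $L^{2q}/n\to\infty$.

(iii) If $r_L=0$, then $\eta$ is almost surely unbounded on every ball, and $d_n(S)=1$ for every $S$ that contains a ball.

**Proof:** Lemma 2 in the Appendix shows that (R) implies (C) when $r_L>0$. The upper bounds then follow from Proposition 2. For the lower bounds in (i) and (ii), we construct events that have probability zero under $\eta$ and are likely under $M_n$.

Let $R_j$ be the radius process attached to point $j$ in (3) or (4), and put
$$g_j(s)=\frac{U_j}{\omega R_j(s)^q},\qquad O_j=\{s:\|s-X_j\|<R_j(s)\}.$$
For $r_L>0$, the set $O_j$ is open and lies between $B(X_j,r_L)$ and $B(X_j,r_U)$. Also $g_j$ is continuous, with $aU_j\le g_j\le\kappa aU_j$. By the proof of Proposition 2, each process is a maximum of finitely many functions $g_j\mathbf 1_{O_j}$ on $S_L$.

Number the points whose centers are within $r_U$ of $S_L$ by decreasing magnitude. In (4), the pairs $(X_j,R_j)$ are then i.i.d. and independent of $(U_j)$, and every finite subvector of $(U_j)$ has a density. Finally, fix $k=\lfloor L/(10r_U)\rfloor^q$ disjoint balls $B_i=B(c_i,5r_U)\subset S_L$.

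*Part (i), the event.* Let $\gamma:[0,1]\to S_L$ parametrize a segment with rational endpoints, and let $z_0>0$ be rational. For a path $z$, with $t$ restricted to rational values, define
$$\tau=\inf\{t:z(\gamma(t))>z_0\},\qquad z^-=\limsup_{t\uparrow\tau}z(\gamma(t)),\qquad z^+=\limsup_{t\downarrow\tau}z(\gamma(t)).$$
Say that $z$ *jumps along $\gamma$ with ratio $z^+/z^-$* if $0<\tau<1$ and $0<z^-<z_0<z^+<\infty$. Let $\mathcal T$ be the event that, for some rational $z_0$, the path jumps with the same ratio along two disjoint rational segments. This event belongs to the product $\sigma$-field.

*Part (i), the limit process.* Suppose that $\eta$ jumps along $\gamma$, and put $s=\gamma(\tau)$. Only finitely many points contribute. Hence $z^+=g_j(s)$ and $z^-=g_l(s)$ for some $j\ne l$, and $\gamma(t)\in O_j$ along a sequence $t\downarrow\tau$.

Since $g_j>z_0$ near $s$ and $O_j$ is open, $\gamma$ avoids $O_j$ on an interval $(r,\tau)$ with $r$ rational. Therefore $\tau=\inf\{t>r:\gamma(t)\in O_j\}$. For fixed $(\gamma,j,r)$, this is a function of $(X_j,R_j)$ alone.

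The event $\{\eta\in\mathcal T\}$ is thus contained in a countable union of events of the form
$$\frac{U_j}{U_l}\Big\{\frac{R_l(s)}{R_j(s)}\Big\}^q=\frac{U_{j'}}{U_{l'}}\Big\{\frac{R_{l'}(s')}{R_{j'}(s')}\Big\}^q.\tag{11}$$
Here $j\ne l$, $j'\ne l'$ and $s\ne s'$. The site $s$ is a function of $(X_j,R_j)$, and $s'$ is a function of $(X_{j'},R_{j'})$. There are two cases.

- If $(j,l)\ne(j',l')$, condition on all centers and radii. The variable $U_jU_{l'}/(U_lU_{j'})$ has no atoms, so (11) has probability zero.
- If $(j,l)=(j',l')$, condition on $(X_j,R_j)$. Then (11) prescribes the value of $R_l(s)/R_l(s')$ at two fixed distinct sites. Since $\hat\rho_1>0$, we have $|\rho(s-s')|<1$, so $(R_l(s),R_l(s'))$ has a density. Again (11) has probability zero.

Hence $\Pr(\eta\in\mathcal T)=0$.

*Part (i), the maxima.* Let $E_i$ be the event that exactly two points with centers in $B_i$ have magnitude above one, and that these points, written 1 and 2, satisfy:

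- they have the same label;
- $U_1>3\kappa^2$ and $\kappa<U_2<2\kappa$;
- $X_1\in B(c_i,r_U)$, and the ball $B'=B(X_2,r_L)$ meets both $O_1$ and the complement of $\overline{O_1}$.

On $E_i$, we have $B'\subset B(c_i,4r_U)$, so every point that reaches $B'$ has its center in $B_i$. The other such points contribute at most $\kappa a$, whereas $\kappa a<g_2<2\kappa^2a$ and $g_1>3\kappa^2a$. Consequently $M_n=g_1$ on $B'\cap O_1$, and $M_n=g_2$ on $B'\setminus O_1$.

Choose a rational segment in $B'$ from the complement of $\overline{O_1}$ to $O_1$. As $q\ge2$, a small parallel translate gives a second such segment, disjoint from the first. Take a rational $z_0\in(2\kappa^2a,3\kappa^2a)$. Along both segments $M_n$ jumps with ratio $g_1/g_2$. This ratio is the constant $U_1/U_2$, because $R_1=R_2$. Thus $E_i$ implies $M_n\in\mathcal T$.

Now condition on $\xi_1,\dots,\xi_n$. For any label and any $X_1$, the admissible positions of $X_2$ include a ball of radius $r_L$ around a boundary point of $\overline{O_1}$. Summing over the $n$ labels, the Mecke equation gives
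$$\Pr(E_i\mid\xi_1,\dots,\xi_n)\ge e^{-|B_i|}\cdot\frac n{n^2}\cdot\frac1{3\kappa^2}\cdot\frac1{2\kappa}\cdot\omega r_U^q\cdot\omega r_L^q=\frac cn.$$
The events $E_i$ are conditionally independent, since the balls are disjoint. Hence $d_n(S_L)\ge1-(1-c/n)^k$, which proves (i).

*Part (ii).* The real-analytic functions form a Borel subset of the Polish space $C(\mathbb R^q)$. By inner regularity, the law of $R$ is carried by a $\sigma$-compact set $\mathcal K$ of real-analytic functions with values in $[r_L,r_U]$.

Let $\mathcal T'$ be the event that there are two disjoint rational balls in $S_L$, a function $r\in\mathcal K$ and positive numbers $u\ne u'$ with the following property: the path equals $ur^{-q}$ at the rational points of the first ball, and $u'r^{-q}$ at those of the second. For fixed balls, the set of such restrictions is a continuous image of a $\sigma$-compact set. So $\mathcal T'$ is measurable.

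If $\eta\in\mathcal T'$, the product of the finitely many relevant analytic functions $g_j-ur^{-q}$ vanishes on the first ball. One factor must then vanish identically, so $g_j\equiv ur^{-q}$ for some $j$. Likewise $g_l\equiv u'r^{-q}$ for some $l$, and $l\ne j$ because $u\ne u'$. Hence $R_j/R_l$ is constant. Choose $s$ with $|\rho(s)|<1$. The ratios $R_j(s)/R_j(0)$ and $R_l(s)/R_l(0)$ are independent and have no atoms, so $\Pr(\eta\in\mathcal T')=0$.

Call $B_i$ *good* if exactly one point with center in $B_i$ has magnitude above one, and this point satisfies $U_j>\kappa$ and $X_j\in B(c_i,r_U)$. Then $M_n=g_j$ on $B(X_j,r_L)$. The balls are good independently with a fixed positive probability, and independently of the labels. If the points of two good balls share a label, then $M_n\in\mathcal T'$ almost surely. The claims now follow from (5).

*Part (iii).* Let $S'$ be the set of rational points of a ball $B$. The process $R$ is continuous and positive, so $Z$ is almost surely bounded on $B$. Letting $s\to x$ within $S'$ shows that $\sup_{s\in S'}f_\xi(s,x)\ge1/\{\omega R(x)^q\}$ for $x\in B$. Therefore
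$$\theta(S')\ge\frac{|B|}{\omega r_U}\int_0^{r_U}r^{-q}\,\mathrm dr=\infty.$$
As in the proof of Proposition 1(iii), $\eta$ is almost surely unbounded on $S'$, and $d_n(S')=1$. $\Box$

The value $r_L=0$ is the one used in the simulations and the data analysis of Krupskii and Huser (2023). Part (iii) does not affect their pairwise inference, and Corollary 1 still gives $d_n\le3p^2/n$ at $p$ stations. It does show that the max-stable limit of that model cannot be used to approximate the maximum over a region.

### 2.4 Extension to max-mixtures

Following Wadsworth and Tawn (2012), Krupskii and Huser also consider $\tilde Z=\max\{\delta Z,(1-\delta)Y\}$ with $0<\delta<1$. Let $Z$ be as in Section 2.3, and let $Y$ be an independent stationary Gaussian process with continuous paths. Put $\tilde M_n=\max_{k\le n}\tilde Z_k/(\delta n)$, and let $\tilde d_n(S)$ be its total variation distance from $\eta$.

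**Corollary 2.** Let $L=L_n\ge20r_U$. In case (i) of Proposition 3, $\tilde d_n(S_L)\to0$ if and only if $L^q=o(n)$. In case (ii), this holds if and only if $L^{2q}=o(n)$. In case (iii), $\tilde d_n(S_L)=1$.

**Proof:** Suppose that $r_L>0$. If $\tilde M_n\ne M_n$ somewhere on a grid cube $Q$, then $\sup_QY_k>cnW_Q$ for some $k\le n$. We have $\Pr(W_Q<t)=e^{-|Q|/t}\le Ct^3$, and $\sup_Q|Y|$ has a finite third moment. This event therefore has probability at most $C/n^2$. Summing over the cubes gives
$$|\tilde d_n(S)-d_n(S)|\le Cv(S)/n^2.$$
Sufficiency follows from Proposition 3. For necessity, pass to a subsequence and to a subcube whose volume has exact order $n$ in case (i), or $n^{1/2}$ in case (ii), and apply the lower bounds there. If $r_L=0$, then $\tilde M_n$ is locally bounded and $\eta$ is not. $\Box$

## Conclusion

The bivariate tail formula for random shape max-convolutions extends to a total variation limit theorem for the whole process. For random balls with $r_L>0$, the required block size is proportional to the volume of the region when the radius process satisfies (R), and to the squared volume when it is analytic. The two lower bounds suggest the reason. With a rough radius, two storms from the same replicate can be recognized where they meet. With an analytic radius, they can be recognized at any distance.

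Some questions remain open. We have not found the limit of $d_n(S_L)$ when $L^q/n$, or $L^{2q}/n$ in the analytic case, tends to a positive constant. We have not determined the exact order for radius processes that are infinitely differentiable but not analytic. Finally, our lower bounds for balls use the full path, so the bound $Cp/n$ need not be optimal on a grid of fixed mesh.

## Appendix

The first lemma is a finite de Finetti-type estimate. Diaconis and Freedman (1980) showed that a finite state space improves the birthday bound $N^2/n$ to order $N/n$. Han and Niles-Weed (2024) showed that noise has a similar effect for sampling without replacement. The version below is simpler, because the latent variables are independent.

**Lemma 1.** Let $y_1,\dots,y_N$ have laws $P_1,\dots,P_N$ and satisfy $\chi^2(\zeta,y_j)\le b$. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. copies of $\zeta$, and let $I_1,\dots,I_N$ be independent uniform labels. Given these variables, draw independent $\tilde y_j$ from the conditional laws of $y_j$ given $\zeta=\zeta_{I_j}$. Then the law of $(\tilde y_1,\dots,\tilde y_N)$ is within $bN/n$ of $P=\bigotimes_jP_j$ in total variation.

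**Proof:** Let $1+g_j(\zeta,\cdot)$ be the conditional density of $y_j$ with respect to $P_j$, and put $t_j=n^{-1}\sum_lg_j(\zeta_l,\cdot)$. The density of $(\tilde y_j)$ with respect to $P$ is $\mathrm E\prod_j(1+t_j)$.

We have $\int t_j\,\mathrm dP_j=0$ and $\mathrm Et_j=0$. By independence of the $\zeta_l$, the variable $\sigma=\sum_j\|t_j\|_2^2$ satisfies $\mathrm E\sigma\le bN/n$.

Let $\Delta=\prod_j(1+t_j)-1-\sum_jt_j$. Products of the $t_j$ over different index sets are orthogonal in $L^2(P)$, so
$$\|\Delta\|_2^2=\prod_j(1+\|t_j\|_2^2)-1-\sigma\le e^\sigma-1-\sigma.$$
This gives $\|\Delta\|_1\le2\sigma$ when $\sigma\le2$. When $\sigma>2$, the triangle inequality gives $\|\Delta\|_1\le2+\sigma^{1/2}\le2\sigma$. The distance equals $\|\mathrm E\Delta\|_1/2$, and so it is at most $\mathrm E\sigma$. $\Box$

The second lemma splits a Gaussian process into a part of finite range and a smoother remainder. Decompositions of this kind are used by Brydges et al. (2004) and Muirhead and Severo (2022). We give a direct construction.

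**Lemma 2.** In the model of Section 2.3 with $r_L>0$, condition (R) implies (C) for a suitable choice of the environment.

**Proof:** Put $w(\lambda)=1+\|\lambda\|^2$ and $M=d+q$. The Matérn covariance $\rho_*$ with $\hat\rho_*=w^{-M}$ coincides with a Schwartz function outside a ball. The same is therefore true of $\psi=\rho_1-(c_0/4)\rho_*$.

Let $\varphi$ be smooth, even, compactly supported and equal to one on $B(0,r_U)$. As $t\to\infty$, $\{1-\varphi(\cdot/t)\}\psi$ tends to zero in the Schwartz topology. For large $t$, the function $\rho_0=\varphi(\cdot/t)\psi$ thus satisfies $|\hat\rho_0-\hat\psi|\le(c_0/4)w^{-M}$. Hence
$$\hat\rho_0\ge(c_0/2)w^{-d},\qquad0\le\hat\rho_1-\hat\rho_0\le(c_0/2)w^{-M}.$$

It follows that $\rho_0$ and $\rho-\rho_0$ are covariance functions. We may write $G=G_0+\zeta$ in law, with independent Gaussian processes having these covariances, and take $\xi=(G_0,\zeta)$. The spectral measure $F$ of $\zeta$ satisfies $\int w^d\,\mathrm dF<\infty$, because $w^{d-M}$ is integrable and $\rho_2$ is smooth.

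The vector $y_\xi(x)$ is a function of $G$ on $S_x=S\cap B(x,r_U)$. Since $\rho_0$ has compact support, the first part of (C) holds.

For the second part, take $x=0$ by stationarity. Let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of $G_0$ and $\zeta$ on $S_0=S\cap B(0,r_U)$. The matrix $\Sigma_0$ is invertible, since $\hat\rho_0>0$. For a bivariate normal law with correlation $r$, we have $1+\chi^2=1/(1-r^2)$. Simultaneous diagonalization and the data processing inequality give
$$1+\chi^2\{\zeta,y_\xi(0)\}\le\det(I+\Sigma_0^{-1}\Sigma_1)\le\exp\operatorname{tr}(\Sigma_0^{-1}\Sigma_1).$$
With $e_\lambda=(e^{\mathrm i\lambda^\top s})_{s\in S_0}$, the trace equals $\int e_\lambda^*\Sigma_0^{-1}e_\lambda\,F(\mathrm d\lambda)$.

For a complex vector $u$, put $P_u(\lambda)=u^*e_\lambda$. Since $\varphi=1$ on $S_0$,
$$P_u(\lambda)=(2\pi)^{-q}\int P_u(\nu)\hat\varphi(\nu-\lambda)\,\mathrm d\nu,\qquad u^*\Sigma_0u=(2\pi)^{-q}\int|P_u(\nu)|^2\hat\rho_0(\nu)\,\mathrm d\nu.$$
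By the Cauchy–Schwarz inequality and $w(\nu)\le2w(\lambda)w(\nu-\lambda)$,
$$e_\lambda^*\Sigma_0^{-1}e_\lambda=\sup_{u\ne0}\frac{|P_u(\lambda)|^2}{u^*\Sigma_0u}\le C\int|\hat\varphi(\nu-\lambda)|^2w(\nu)^d\,\mathrm d\nu\le Cw(\lambda)^d.$$
The trace is therefore at most $C\int w^d\,\mathrm dF$, uniformly in $S$. $\Box$

It remains to check (R) for the powered-exponential and generalized Cauchy families in Section 2.3. Both are completely monotone functions of $\|s\|^2$. Hence $\rho(s)=\int e^{-t\|s\|^2}\nu(\mathrm dt)$ for a probability measure $\nu$ on $[0,\infty)$.

Both families also satisfy $1-\rho(s)\sim c\|s\|^\alpha$ at the origin, with $0<\alpha<2$. Karamata's Tauberian theorem (Bingham et al., 1987, Corollary 8.1.7) then gives $\nu(t,\infty)\sim c\,t^{-\alpha/2}/\Gamma(1-\alpha/2)$ as $t\to\infty$.

Let $\rho_2$ be the part of the integral over $t\le1$, and $\rho_1$ the part over $t>1$. Then $\rho_2$ is smooth, and all derivatives of $\rho_1$ are $O(e^{-\|s\|^2/2})$ for $\|s\|\ge1$. Finally,
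$$\hat\rho_1(\lambda)=\int_{(1,\infty)}(\pi/t)^{q/2}e^{-\|\lambda\|^2/(4t)}\,\nu(\mathrm dt)$$
is continuous and positive. Restricting the integral to $\|\lambda\|^2<t\le2\|\lambda\|^2$ shows that it is at least $c\|\lambda\|^{-q-\alpha}$ for large $\|\lambda\|$. Thus (R) holds.
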